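# How Many Rounds Does It Take to Recover a Model-Based Separated Clustering?

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based separation is a condition under which agglomerative clustering recovers a target partition with an arbitrary linkage function. The Sub-Cluster Component algorithm (SCC) of Monath et al. was designed to replace the sequential merges of agglomerative clustering by a few parallel rounds, but its guarantee under this condition says nothing about saving rounds. We ask how many rounds of linkage evaluations the problem requires. For $N$ points and polynomially many evaluations per round, the answer is $(1+o(1))\log N/\log\log N$. The upper bound is deterministic, uses no thresholds, and makes $N^{2+o(1)}$ evaluations. The lower bound holds for randomized algorithms and symmetric, injective linkages. A simpler algorithm uses $1+\log_2N$ rounds and an optimal $O(N^2)$ evaluations. In contrast, SCC can need $\Omega(N)$ rounds even when its thresholds are chosen with knowledge of the answer. The same bound holds for every deterministic method that evaluates the linkage only between clusters of the tree it outputs.

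## 1 Introduction

In applications such as entity resolution, the decision to put two groups of records together is often made by a learned function of both groups. Hierarchical agglomerative clustering (HAC) suits this setting because it accepts any such *linkage function*. It returns a tree, from which a flat clustering is then selected.

*Model-based separation* [12] describes when this works. The target clusters are the connected components of a hidden graph. Each set of points is assumed to prefer partners with which it forms a connected subgraph over partners with which it does not. Under this assumption the trees built by HAC and by the incremental algorithm Grinch contain the target clustering [12]. Both algorithms take a linear number of sequential steps.

Large datasets call for algorithms that work in a few parallel rounds. Affinity clustering [5] joins every cluster to its nearest neighbor in each round, so a finished cluster can be merged with a fragment of an unfinished one. SCC [13] guards against this with a sequence of thresholds. Its recovery statement under model-based separation is obtained by choosing thresholds that imitate HAC, one merge at a time.

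The difficulty is that the assumption only compares linkage values that share an argument. A value that indicates an edge in one part of the data may indicate a non-edge elsewhere, and no value announces that a cluster is finished. We know of no earlier sublinear bound on the number of rounds. In this paper we determine that number, including its leading constant.

**Algorithms (§3.1, §3.2)**

- A threshold-free algorithm recovers every model-based separated clustering in $1+\lfloor\log_2N\rfloor$ rounds. Beyond the linkage values between single points, it needs only $O(N\log N)$ evaluations.
- A look-ahead algorithm needs $(1+o(1))\log N/\log\log N$ rounds and $N^{2+o(1)}$ evaluations.

**Lower Bounds (§3.2, §3.3)**

- No randomized algorithm with polynomially many evaluations per round improves the leading constant.
- SCC needs linearly many rounds in the worst case, whatever its thresholds. So does any deterministic method that only evaluates clusters of its own output.

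## 2 Path-Probe Clustering

We first fix the model and then describe the basic algorithm. Logarithms are base two, except for $\ln$.

### 2.1 Definitions

Let $X$ be a set of $N\ge2$ points. A *linkage* $d$ assigns a real number to each ordered pair of nonempty subsets of $X$, with small values meaning similar. We write $x$ for $\{x\}$ in its arguments. A symmetric linkage is *injective* if different unordered pairs have different values.

**Definition 1 [Hierarchical clustering].** A hierarchical clustering is a family of nonempty subsets of $X$, including $X$ and all singletons, in which any two sets are nested or disjoint.

Such a family has fewer than $2N$ sets. Two sets *cross* if they are neither nested nor disjoint.

Let $G$ be an unknown graph on $X$. A set is *connected* if it induces a connected subgraph of $G$.

**Assumption 1 (Model-based separation [12, 13]).** For all nonempty $A,B,B'\subseteq X$, if $A\cup B$ is connected and $A\cup B'$ is not, then $d(A,B)<d(A,B')$.

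An algorithm *recovers the target clustering* if it outputs a hierarchical clustering that contains every connected component of $G$.

**Definition 2 [Round].** In one round, an algorithm submits a batch of pairs $(A,B)$, chosen using the results of earlier rounds, and receives the values $d(A,B)$. Each pair counts as one evaluation. The algorithm has no other access to $d$ or $G$.

For $x\notin S$, the *point of $S$ nearest to $x$* is a minimizer of $d(x,y)$ over $y\in S$. All ties are broken by a fixed rule. Assumption 1 gives the following fact.

> **(NN)** If $x\notin S$ has a neighbor in $S$, then the point of $S$ nearest to $x$ is a neighbor of $x$.

### 2.2 Proposed Approach

Path-Probe Clustering (PPC) makes no attempt to prevent over-merging. It merges *blocks* of points as aggressively as Affinity clustering does, but it does not output the blocks. Instead it builds, for each point $x$, an ordering $\sigma_x$ of $X$ that starts at $x$ and lists the component of $x$ first. These orderings determine a tree, as in the classical construction for strictly separated data [3].

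**Lemma 1.** *Let $\mathcal T(\sigma)$ consist of the nonempty sets $S$ such that, for every $x\in S$, the first $|S|$ entries of $\sigma_x$ are the points of $S$. Then $\mathcal T(\sigma)$ is a hierarchical clustering. If every $\sigma_x$ lists the component of $x$ first, then $\mathcal T(\sigma)$ contains every component.*

*Proof.* Two members containing $x$ are both initial segments of $\sigma_x$, so they are nested. The other claims are immediate. $\square$

Each block $B$ carries a spanning tree with root $r$. The edges of this tree need not belong to $G$. A *probe* is the point set $U$ of a path starting at $r$, and its *score* is $d(r,U\setminus\{r\})$. All scores in a block have the same first argument, so connected probes score lower than disconnected ones. There are two kinds of probes.

- For each $a\in B\setminus\{r\}$, the *inner probe* is the tree path from $r$ to $a$.
- If $B\ne X$, let $Y_B$ contain, for each $a\in B$, the point of $X\setminus B$ nearest to $a$. For $b\in Y_B$, let $a_B(b)$ be the point of $B$ nearest to $b$. The *exit probe* for $b$ is the tree path from $r$ to $a_B(b)$, followed by $b$.

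**Algorithm 1 (PPC)**

1. Evaluate $d(x,y)$ for all distinct points. Make each point a block, and set $\sigma_x=(x)$.
2. Repeat the following *phase*.
   - **(a)** In every block $B$, sort the probes by score. Let $\Lambda(B)$ list the root, and then the endpoints of the inner probes that precede all exit probes, in order. Append $\Lambda(B)$ to $\sigma_x$ for every $x\in B$.
   - **(b)** If there is only one block, go to step 3.
   - **(c)** If the first exit probe of $B$ ends at $b$, give $B$ the *link* $(a_B(b),b)$, pointing to the block of $b$.
   - **(d)** Merge each weak component of the resulting directed graph on blocks. It has exactly one directed cycle. Delete the link of one block on that cycle, and make that block's root the new root. The old trees and the remaining links form the new tree.
3. Append all of $X$ to each $\sigma_x$ and keep only first occurrences. Return $\mathcal T(\sigma)$.

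## 3 Analysis

We show that PPC is correct, determine the optimal number of rounds, and then explain why ordinary agglomerative methods cannot approach it.

### 3.1 Recovering the Target Clustering

**Theorem 1.** *Under Assumption 1, PPC recovers the target clustering in at most $1+\lfloor\log N\rfloor$ rounds, with at most $N(N-1)+2N\log N$ evaluations. The linkage need not be symmetric, injective or reducible.*

The proof is in §A.1. The idea is that only a component already contained in one block can make a wrong link. An unfinished component may have foreign points hanging from its trees, but the paths from its own points to their roots remain paths of $G$.

Assumption 1 constrains the linkage on all sets, including disconnected ones. The logarithmic bound needs much less.

**Proposition 1.** *Suppose only that $d(A,x)<d(A,y)$ whenever $A$ is connected, $x,y\notin A$, and $x$ has a neighbor in $A$ while $y$ has none. Then the target clustering can be recovered in $1+\lfloor\log N\rfloor$ rounds of $O(N^2)$ evaluations each.*

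See §A.2 for the proof.

### 3.2 The Optimal Number of Rounds

PPC is only guaranteed to halve the number of blocks in each round. By keeping $t-1$ links per block and probing all short sequences of links at once, we can divide that number by almost $t$.

**Theorem 2.** *Let $t\ge2$ be an integer, and put*
$$\beta=\frac{t}{1+\ln t},\qquad \varepsilon=\frac{\ln(2+2\ln t)}{\ln\beta}.$$
*Under Assumption 1, a deterministic algorithm recovers the target clustering in at most $2+\ln N/\ln\beta$ rounds, each with at most $2t^tN^{2+\varepsilon}$ evaluations. Its running time is polynomial in this last quantity.*

The proof is in §A.3. Our next result shows that this use of look-ahead is the best possible.

**Theorem 3.** *Let $Q\ge1$, $t=\lceil\log(3N^3Q)\rceil$ and $R=\lfloor\log N/\log(8t)\rfloor$. Consider a randomized algorithm that uses fewer than $R$ rounds, each with at most $Q$ evaluations. There are a graph $G$ and a positive, symmetric, injective linkage satisfying Assumption 1 on which the algorithm recovers the target clustering with probability at most $1/N$.*

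The proof (§A.4) hides bits at $R$ levels of a recursively built graph. To learn anything about the levels above $h$, a query must correctly guess $t$ bits of level $h$. The main work is to define a linkage that conceals the higher bits from all other queries and still satisfies Assumption 1 for every triple of sets.

**Corollary 1.** *Let $N\to\infty$ and $N^3\le Q\le2^{N^{o(1)}}$. With $Q$ evaluations per round, the number of rounds needed to recover every model-based separated clustering is*
$$(1+o(1))\,\frac{\log N}{\log\log Q}.$$
*This holds for deterministic algorithms and for randomized algorithms with success probability at least $1/2$. For polynomial $Q$ the bound is $(1+o(1))\log N/\log\log N$, and it is attained in polynomial time with $N^{2+o(1)}$ evaluations in total.*

*Proof.* In Theorem 3 we have $\log(8t)=(1+o(1))\log\log Q$. In Theorem 2 take $t=\lfloor\log Q/(\log\log Q)^2\rfloor$. Then $t^t=Q^{o(1)}$, $\varepsilon=o(1)$ and $\log\beta=(1-o(1))\log\log Q$. Each round has $Q^{o(1)}N^{2+o(1)}\le Q$ evaluations. Additive constants are absorbed because $\log N/\log\log Q\to\infty$. $\square$

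### 3.3 Relation to Agglomerative Clustering

A round of SCC with threshold $\tau$ joins each current cluster to its nearest current cluster, provided their linkage is at most $\tau$. It then merges the connected components so formed.

**Proposition 2.** *There are inputs satisfying Assumption 1, with two target clusters and a positive, symmetric, injective linkage, with the following properties.*

1. *For $N=4$, no nondecreasing sequence of thresholds makes SCC recover the target clustering.*
2. *For every $N\ge3$, any sequence of thresholds that makes SCC recover the target clustering uses at least $(N-1)/2$ rounds. The sequence may depend on $G$ and need not be monotone.*

Proposition 1 of [13] asserts that suitable increasing thresholds exist for every symmetric, injective linkage satisfying Assumption 1. Its proof uses a simulation of HAC that also assumes reducibility. Part 1 shows that some such additional hypothesis is needed. Both parts are proved in §A.5.

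The obstacle is not specific to thresholds. Call an algorithm *tree-confined* if every pair it evaluates consists of two disjoint members of the hierarchy it finally outputs. HAC, Affinity clustering, SCC and reciprocal nearest neighbor clustering [15] are all tree-confined.

**Theorem 4.** *Let $N\ge4$ be even. Suppose a deterministic tree-confined algorithm recovers the target clustering for all positive, symmetric, injective linkages satisfying Assumption 1. Then it uses at least $N/2-1$ rounds on some such input.*

See §A.6. PPC escapes this bound because its probes are paths, which need not be clusters of its output.

### 3.4 Time Analysis

**Worst Case.** Apart from evaluating the linkage, PPC only sorts, takes minima, finds connected components and tree paths, and compares prefixes. These operations have polylogarithmic depth on polynomially many processors. The cost of one evaluation depends on the linkage, and a probe may contain up to $N$ points.

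The quadratic number of evaluations is unavoidable. Let $G$ have a single uniformly random edge, and let $d(A,B)$ be $1$ if $A\cup B$ is connected and $2$ otherwise. An evaluation tests at most one candidate edge, and a hierarchy has at most $N/2$ two-point sets. So $q$ evaluations give success probability at most $(q+N/2)/\binom N2$.

**Sparse Graphs.** Suppose we know a connected graph with $m$ edges that contains $G$. Restricting every nearest-point search to neighbors in that graph preserves (NN). The proof of Theorem 1 then applies unchanged, with at most $2m+2N\log N$ evaluations.

## 4 Related Work

Model-based separation was introduced with Grinch [12] and brought to round-based algorithms with SCC [13]. Llama [14] is another round-based method with guarantees on separated data. It outputs a DAG of overlapping clusters instead of a tree. Sumengen et al. [15] merge reciprocal nearest neighbors in parallel and show that points with slowly increasing gaps force linearly many rounds. Proposition 2(2) uses a similar path, with an added outlier that keeps the thresholds small.

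Polylogarithmic-depth approximations of HAC are known for particular linkages, including average linkage on graphs [10] and Ward's and centroid linkage in low dimension [6]. They rely on the form of the linkage. We treat the linkage as a black box and seek the target clustering exactly, without reproducing the HAC tree.

Round complexity has also been studied for learning a partition from same-cluster or subset queries [7, 9]. Those oracles report facts about the partition directly. Here a single value has no fixed meaning.

Several of our tools are borrowed. The contraction in PPC is Borůvka's [8]. Keeping several outgoing edges per block follows Lotker et al. [11], and contracting onto a small set of leaders follows Andoni et al. [2]. The bound on the number of leaders is the standard dominating set argument [1]. Revealing one hidden layer per round is a standard method for adaptivity lower bounds; see, for example, [4].

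## 5 Conclusion

With polynomially many evaluations per round, a model-based separated clustering can be recovered in $(1+o(1))\log N/\log\log N$ rounds, and no fewer. Thresholds are not needed, and tuning them does not bring SCC below linearly many rounds. The gain comes from evaluating the linkage on sets outside the output tree. Our lower bounds use specially constructed linkages, and we have not tested whether path probes help with linkages learned from data.

## References

[1] N. Alon and J. Spencer. *The Probabilistic Method*. Wiley.

[2] A. Andoni, Z. Song, C. Stein, Z. Wang and P. Zhong. Parallel graph connectivity in log diameter rounds. *FOCS*, 2018.

[3] M.-F. Balcan, A. Blum and S. Vempala. A discriminative framework for clustering via similarity functions. *STOC*, 2008.

[4] E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.

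[5] M. Bateni et al. Affinity clustering: Hierarchical clustering at scale. *NeurIPS*, 2017.

[6] M. Bateni et al. Parallel hierarchical agglomerative clustering in low dimensions. arXiv:2507.20047, 2025.

[7] H. Black, A. Mazumdar and B. Saha. Learning partitions with optimal query and round complexities. arXiv:2505.05009, 2025.

[8] O. Borůvka. O jistém problému minimálním. 1926.

[9] D. Chakrabarty, A. Dudeja and D. Saulpic. Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176, 2026.

[10] L. Dhulipala, D. Eisenstat, J. Łącki, V. Mirrokni and J. Shi. Hierarchical agglomerative graph clustering in poly-logarithmic depth. arXiv:2206.11654, 2022.

[11] Z. Lotker, B. Patt-Shamir, E. Pavlov and D. Peleg. Minimum-weight spanning tree construction in $O(\log\log n)$ communication rounds. *SIAM J. Comput.*, 2005.

[12] N. Monath, A. Kobren, A. Krishnamurthy, M. Glass and A. McCallum. Scalable hierarchical clustering with tree grafting. *KDD*, 2019.

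[13] N. Monath et al. Scalable hierarchical agglomerative clustering. *KDD*, 2021. arXiv:2010.11821.

[14] N. Monath, M. Zaheer, K. A. Dubey, A. Ahmed and A. McCallum. DAG-structured clustering by nearest neighbors. *AISTATS*, 2021.

[15] B. Sumengen et al. Scaling hierarchical agglomerative clustering to billion-sized datasets. arXiv:2105.11653, 2021.

# Appendix

## A Proofs

**Removing ties.** Each linkage in §A.4–A.6 is symmetric, and its values are integer multiples of a unit $u>0$. Add a fixed large constant and a fixed symmetric injective function with values in $(0,u)$. This makes the linkage positive and injective, preserves every strict inequality, and reveals nothing about the input. We give the values before this adjustment.

### A.1 Proof of Theorem 1

Call a component $K$ of $G$ *active* in a phase if it met at least two blocks at the start of every earlier phase. We maintain the following invariant.

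> If $K$ is active and $x\in K$, then the tree path from $x$ to the root of its block is a path in $G$.

It holds initially. Let $B$ be a block that meets an active component $K$. Its root lies in $K$, and the inner probe for $a$ is connected exactly when $a\in K$.

**Case $K\subseteq B$.** Every exit probe ends outside $K$, so it is disconnected. The inner probes for the points of $K$ therefore precede all other probes, and $\Lambda(B)$ lists $K$ first.

**Case $K\not\subseteq B$.** Some $a\in K\cap B$ has a neighbor outside $B$. By (NN), the point $b$ of $X\setminus B$ nearest to $a$ is a neighbor of $a$, so $b\in K$. By (NN) again, $a_B(b)$ is a neighbor of $b$, so it lies in $K$. The exit probe for $b$ is therefore a path in $G$.

It follows that the first exit probe is connected, as are all probes before it. Hence $\Lambda(B)\subseteq K$. The endpoint of the first exit probe lies in $K$ and has a neighbor in $B$. By (NN), the link of $B$ is an edge of $G$ inside $K$.

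If $K$ stays active, the second case applies to every block that meets $K$. Following links from such a block to the block of the new root thus visits only blocks that meet $K$. So every $x\in K$ is joined to its new root by a walk in the new tree that uses only edges of $G$. A walk in a tree uses every edge of the path between its ends. This proves the invariant.

For $x\in K$, only points of $K$ are appended to $\sigma_x$ until the first phase in which $K$ lies in one block. Such a phase exists, since the last phase has one block. The list appended in that phase begins with all of $K$. Lemma 1 now gives correctness.

Each merge combines at least two blocks, so phase $i=0,1,\dots$ has at most $N/2^i$ blocks. Phase $0$ uses only the values from step 1. Each of the at most $\lfloor\log N\rfloor$ later phases takes one round, with at most $2|B|$ probes in block $B$. $\square$

### A.2 Proof of Proposition 1

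Fact (NN) still holds, since singletons are connected. We replace the sorting in PPC by a tournament.

The *steps* of a block $B$ are the tree edges $(a,x)$, directed away from the root $r$, and the exits $(a_B(b),b)$ for $b\in Y_B$. For every two steps $(a,x)$ and $(a',x')$, let $A$ be the point set of the tree path from $a$ to $a'$. Evaluate $d(A,x)$ and $d(A,x')$ whenever $x,x'\notin A$. The step with the strictly smaller value *beats* the other. This takes one round and $O(|B|^2)$ evaluations. In phase $0$ each block has only one step, so no evaluation is needed.

Start with $S=\{r\}$ and $\Lambda(B)=(r)$. A step $(a,x)$ is *available* if $a\in S$ and $x\notin S$. While there is an available step, choose one that beats the most available steps. If it is a tree edge, add $x$ to $S$ and to $\Lambda(B)$. If it is an exit, make it the link of $B$ and stop.

Assume the invariant of §A.1. Let $B$ meet an active component $K$, and suppose $S\subseteq K$. The set $A$ used to compare two available steps is then a connected subset of $S$.

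If an available step $(a,x)$ has $x$ adjacent to $S$, then it is an edge of $G$. For a tree edge this follows from $x\in K$ and the invariant. For an exit it follows from (NN). So every available edge of $G$ beats every available non-edge. If there are $p$ available non-edges, each edge beats at least $p$ available steps and each non-edge beats at most $p-1$. Thus an edge is chosen whenever one is available.

If $K\subseteq B$, an edge is available until $S=K$, and no available exit is an edge during this time. So $\Lambda(B)$ lists $K$ first. If $K\not\subseteq B$, the argument of §A.1 gives an exit probe that is a path in $G$, so an edge is available until an exit is chosen. Then $\Lambda(B)\subseteq K$, and the link is an edge inside $K$. The rest of §A.1 applies. $\square$

### A.3 Proof of Theorem 2

**Walks.** A *walk* is any nonempty finite sequence of points, and its length is its number of steps. We write $\overline W$ for its reversal and use juxtaposition for concatenation. A walk is *valid* if consecutive points are equal or adjacent in $G$. It is *coherent* if every prefix has a connected point set. Valid walks are coherent.

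The *score* of a walk starting at $v$ is the maximum of $d(v,U\setminus\{v\})$ over the point sets $U\ne\{v\}$ of its prefixes, or $-\infty$ if there are none. Assumption 1 gives:

> **(S)** Among walks with the same starting point, every coherent walk scores lower than every incoherent walk.

Given a walk $W$, assign a parent to each of its points $x$ other than the start. The parent is the point nearest to $x$ among those that precede the first occurrence of $x$. Let $\operatorname{trim}(W)$ be the path from the start of $W$ to its end in the resulting tree. It is no longer than $W$, and computing it needs only linkage values between single points. By (NN):

> **(T)** If $W$ is coherent, then $\operatorname{trim}(W)$ is valid.

**The algorithm.** The first round evaluates $d(x,y)$ for all distinct points. We maintain a set $L$ of *leaders*, a map $\ell:X\to L$ that fixes $L$, and a walk $P(x)$ from $\ell(x)$ to each point $x$. Initially $L=X$, $P(x)=(x)$ and $\sigma_x=(x)$. A phase has three steps.

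1. *Links.* For each $u\in L$, sort by score the walks $P(a)\,b$ with $\ell(a)=u$ and $\ell(b)\ne u$. Take the first $\min(t-1,|L|-1)$ distinct values of $\ell(b)$. At the first occurrence of each, create the *link* $\operatorname{trim}(P(a)\,b)\,\overline{P(b)}$ from $u$ to $\ell(b)$. A *route* is a concatenation of at most $t-1$ links, possibly none.

2. *Lists.* For each $v\in L$, sort by score the walks $\rho\,P(a)$, where $\rho$ is a route from $v$ to $\ell(a)$. Read them in order until the $t$-th distinct value of $\ell(a)$ appears. Let $\Lambda(v)$ list the endpoints $a$ read strictly before that moment, or all endpoints if it never comes. Append $\Lambda(\ell(x))$ to each $\sigma_x$. If $|L|<t$, finish as in step 3 of Algorithm 1.

3. *Contraction.* Since $|L|\ge t$, each $v$ has links to $t-1$ other leaders, so $t$ distinct values did appear. Let $D(v)$ be the set of these $t$ values, and let $\rho(v,w)$ be the route with which $w\in D(v)$ first appeared. Choose $L'\subseteq L$ that meets every $D(v)$ and has $|L'|\le|L|/\beta$. For each $v\in L\setminus L'$, pick $w\in D(v)\cap L'$. Give every $x$ with $\ell(x)=v$ the new leader $w$ and the new walk $\overline{\operatorname{trim}(\rho(v,w))}\,P(x)$. Replace $L$ by $L'$.

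To find $L'$, select each leader independently with probability $p=(\ln t)/t$, and add one element of each $D(v)$ that was missed. The expected size is at most $|L|(p+(1-p)^t)\le|L|/\beta$. The method of conditional expectations makes this choice deterministic.

**Correctness.** Now call a component $K$ *active* if it contained at least $t$ leaders at the start of every earlier phase. We maintain the invariant that $P(x)$ is valid for every $x$ in an active component. It holds initially, and it implies $\ell(K)=L\cap K$.

*Claim. If $K$ is active and $v\in L\cap K$, then valid routes from $v$ reach at least $\min(t,|L\cap K|)$ leaders.*

Let $u\in L\cap K$. If a link of $u$ is made from a coherent walk $P(a)\,b$, then $b\in K$, and the link is valid by (T) and the invariant. Also, $P(a)\,b$ is coherent whenever $ab$ is an edge in $K$ with $\ell(a)=u\ne\ell(b)$. By (S), either $u$ has $t-1$ valid links, or it has a valid link to $\ell(b)$ for every such edge.

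Let $F$ be the set of leaders reachable from $v$ through valid links. If some member has $t-1$ valid links, then $|F|\ge t$. Otherwise $\{x\in K:\ell(x)\in F\}$ is nonempty and closed under adjacency, so $F=L\cap K$. The first $\min(t,|F|)$ leaders in a breadth-first search from $v$ are reached with at most $t-1$ links. This proves the claim.

Suppose $|L\cap K|\ge t$. By the claim and (S), every walk read for $v$ in step 2 is coherent. So $\Lambda(v)\subseteq K$, and every $\rho(v,w)$ is coherent, being a prefix of a coherent walk. By (T), the invariant holds in the next phase.

Suppose $|L\cap K|<t$. By the claim, every point of $K$ ends a valid walk in step 2. Coherent walks end in $K$, so they show fewer than $t$ values of $\ell(a)$. By (S), $\Lambda(v)$ lists all of $K$ before any other point.

Every component reaches the second case by the last phase. Hence every $\sigma_x$ lists the component of $x$ first, and Lemma 1 applies.

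**One round per phase.** Step 1 of phase $0$ uses only the first round. Once step 1 of a phase is complete, all its routes are known. Every walk that step 1 of the *next* phase might need has the form
$$\overline{\operatorname{trim}(\rho)}\;P(a)\;b,\qquad a,b\in X,\quad \rho\text{ a route starting at }\ell(a).\tag{1}$$
We score all walks (1) in the same round as the walks of step 2. Thus each phase costs one round. Phase $i$ has $1\le|L|\le N\beta^{-i}$, so $i\le\ln N/\ln\beta$. This gives the bound on rounds.

**Evaluations.** At most $\sum_{j<t}(t-1)^j\le t^{t-1}$ routes start at any leader. Each pair $(a,\rho)$ in (1) requires at most $N$ prefix sets and $N$ one-point extensions. This totals at most $2N^2t^{t-1}\le N^2t^t$ evaluations.

Let $p_i$ be the maximum length of a walk $P(x)$ in phase $i$. Links have length at most $2p_i+1$, so $p_{i+1}\le p_i+(t-1)(2p_i+1)$. Since $p_0=0$, this gives $2p_i+1\le(2t)^i$. Step 2 has at most $|L|\,t^{t-1}N$ walks, each of length at most $t(2t)^i$. Its number of evaluations is therefore at most
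$$N^2t^t(2t/\beta)^i=N^2t^t(2+2\ln t)^i\le t^tN^{2+\varepsilon}.$$
Adding the two counts proves the theorem. $\square$

### A.4 Proof of Theorem 3

We may assume $R\ge1$.

**The graph.** We define *corridors* and *zones* together. The corridor $C_0$ is a single point, called a junction. For $h\ge1$:

- A *zone of level $h$* consists of a point, its *gate*, and two disjoint copies of $C_{h-1}$. The gate is adjacent to the first junction of each copy. The last junctions of the copies are the two *ends* of the zone.
- The corridor $C_h$ has junctions $j_0,\dots,j_{ht}$. Between $j_{i-1}$ and $j_i$ lies its $i$-th *switch*, a pair of disjoint zones of level $\lceil i/t\rceil$. Each of these zones has one end adjacent to $j_{i-1}$ and the other adjacent to $j_i$.

Gates and switches have the level of their zones. We have
$$|C_h|=(4t+1)|C_{h-1}|+3t\le8t\,|C_{h-1}|,$$
so $|C_R|\le N$. Take one copy of $C_R$ and add isolated points to reach $N$ points.

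Any two zones are nested or disjoint, and a zone strictly inside another has a lower level. The gate of a zone lies in no smaller zone.

In each switch, declare one gate *open* and the other *shut*, uniformly and independently. Put $s(Z)=1$ if the gate of the zone $Z$ is open, and $s(Z)=-1$ otherwise. The graph $G_s$ is obtained by deleting all edges at shut gates. By induction, each corridor minus its shut gates is connected. So $C_R$ minus its shut gates is a component $K$ of $G_s$.

A *lock of level $h$* is the set of the $2t$ gates belonging to switches $(h-1)t+1,\dots,ht$ of one corridor. Different locks are disjoint, so there are at most $N$ of them. A set $U$ *cracks* a lock if it contains all the open gates of the lock and none of the shut ones. A fixed set cracks a given lock with probability at most $2^{-t}$.

**The linkage.** For a nonempty set $A$, let $Z_1\subsetneq\dots\subsetneq Z_m$ be the zones that contain $A$, and let $h(A)$ be the level of $Z_1$. Define
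$$\theta(A)=4^{h(A)}\sum_{i=1}^m3^{1-i}s(Z_i),\qquad \theta_{Z_j}(A)=4^{h(A)}\sum_{i<j}3^{1-i}s(Z_i).$$
If $m=0$, put $\theta(A)=0$. For $m\ge1$, summing geometric series gives three facts.

1. $\theta(A)-\theta_Z(A)$ is nonzero with sign $s(Z)$, for every zone $Z\supseteq A$.
2. $|\theta(A)|>\frac12\,4^{h(A)}$.
3. $|\theta(A)|$ and $|\theta_Z(A)|$ are less than $\frac32\,4^{h(A)}$.

Let $U=A\cup B$. The pair $(A,B)$ is *masked by the zone $Z$* if $|U|\ge2$, $U\subseteq Z$, $U$ contains the gate of $Z$, and $U$ is connected in $G_s$ once that gate is treated as open. There is at most one such zone, since it must be the smallest zone containing $U$. With $M=2\cdot4^R$, set
$$d_s(A,B)=\begin{cases}\theta_Z(A)+\theta_Z(B)&\text{if the pair is masked by }Z,\\-M&\text{if it is not masked and }U\text{ is connected},\\+M&\text{otherwise.}\end{cases}$$
This linkage is symmetric, and its values are multiples of $3^{-R}$.

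**Lemma 2.** *If $A\cup B$ is connected in $G_s$, then $d_s(A,B)<\theta(A)$. Otherwise $d_s(A,B)>\theta(A)$. In particular, Assumption 1 holds.*

*Proof.* For unmasked pairs this follows from $|\theta(A)|<M$. Let the pair be masked by a zone $Z$ of level $h$. Its union is connected exactly when $s(Z)=1$, so we must show that $\theta(A)-d_s(A,B)$ has sign $s(Z)$.

If $B$ lies in no zone smaller than $Z$, then $\theta_Z(B)=0$, and fact 1 applies.

Otherwise $B$ misses the gate of $Z$, so $A$ contains it. Then $h(A)=h$ and $\theta_Z(A)=0$. By facts 1 and 2, $\theta(A)$ has sign $s(Z)$ and absolute value greater than $\frac12 4^h$. By fact 3, $|d_s(A,B)|=|\theta_Z(B)|<\frac32 4^{h-1}$, which is smaller. $\square$

**Lemma 3.** *Let $h\ge1$, and let $s$ and $s'$ agree on all levels up to $h$. If $U=A\cup B$ cracks no lock of level $h$, then $d_s(A,B)=d_{s'}(A,B)$.*

*Proof.* Call a gate *high* if its level exceeds $h$. If $|U|=1$, both values are $-M$. If $U$ has no high gate, then $G_s$ and $G_{s'}$ agree on $U$, and any masking zone has level at most $h$. So the values agree.

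Now let $|U|\ge2$, and let $g\in U$ be a high gate, with zone $Z$. Let $G^*$ be $G_s$ with all high gates opened. It is the same graph for $s'$. A masking zone would contain $g$, so its gate would be high. Hence, if $U$ is disconnected in $G^*$, the pair is neither masked nor connected under either assignment, and both values are $M$.

Suppose $U$ is connected in $G^*$. Each of the two corridors of $Z$ has at least $ht$ switches. Let $D$ consist of $g$ together with, in each of these corridors, the junctions $j_0,\dots,j_{ht-1}$ and the zones of the first $ht$ switches. The only neighbors of $D$ outside $D$ are the two junctions $j_{ht}$.

If $U\not\subseteq D$, then $U$ contains a simple path in $G^*$ from $g$ through $D$ to one of those junctions. This path crosses the first $ht$ switches of one corridor. Crossing a switch of level $h$ requires passing its open gate. Moreover, $U$ contains no shut gate of level $h$, because these are isolated in $G^*$. So $U$ cracks a lock of level $h$, a contradiction.

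Therefore $U\subseteq D$. The only high gate in $D$ is $g$, so the pair is masked by $Z$ under both assignments. Its value depends only on the signs of zones that lie strictly inside $Z$ and meet $D$. These zones have level at most $h$. $\square$

**One level per round.** Fix the random bits of the algorithm. Let $s^{(h)}$ agree with $s$ up to level $h$ and open the first gate of every higher switch. Consider the *simulated run*, in which round $h$ is answered using $d_{s^{(h)}}$. If the simulated answers are inconsistent with every admissible input, let the algorithm stop with the trivial hierarchy.

The queries in round $h$ of the simulated run depend only on levels below $h$. So the probability that the union of some queried pair cracks a lock of level $h$ is at most $QN2^{-t}$. If this happens in no round, Lemma 3 shows by induction that the simulated run equals the real run on $d_s$.

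There are fewer than $R$ rounds, so the simulated output is independent of level $R$. It has fewer than $2N$ sets, and $K$ cracks the lock of level $R$. So it contains $K$ with probability at most $2N2^{-t}$.

The real run therefore succeeds with probability at most
$$(RQ+2)\,N\,2^{-t}\le3N^2Q\,2^{-t}\le1/N.$$
Averaging over the algorithm's random bits gives a fixed $s$ with the same bound. $\square$

### A.5 Proof of Proposition 2

**Part 1.** Let $G$ be the path $a,b,c$ together with an isolated point $z$. Let $d(A,B)$ be $1$ if $A\cup B$ is connected and $20$ otherwise, except for the symmetric values
$$d(a,b)=10,\qquad d(a,z)=11,\qquad d(b,c)=12,\qquad d(\{a,b\},z)=2.$$
Only five first arguments are affected by the exceptions. The table verifies Assumption 1 for them.

| First argument | $a$ | $b$ | $c$ | $z$ | $\{a,b\}$ |
|---|---|---|---|---|---|
| Largest value with connected union | 10 | 12 | 12 | 1 | 1 |
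| Smallest value with disconnected union | 11 | 20 | 20 | 2 | 2 |

The first round that merges anything has threshold $\tau\ge d(a,b)$. If $\tau\ge d(a,z)$, then $z$ is merged with $a$. Otherwise only $a$ and $b$ merge. Any next round has threshold at least $10$ and merges $z$ with $\{a,b\}$. In neither case does $\{a,b,c\}$ become a cluster.

**Part 2.** Let $G$ be the path $p_0,\dots,p_m$ together with an isolated point $z$, where $m=N-2$. If $A\cup B$ is a connected subset of the path, put
$$d(A,B)=2+2\min(\max A,\max B),$$
where $\max A$ is the largest index in $A$. Put $d(z,p_i)=d(p_i,z)=2i+3$ and $d(z,z)=1$. Give all other pairs the value $4N$.

With first argument $p_i$, connected unions have value at most $2i+2$, and disconnected unions have value at least $2i+3$. With first argument $z$, the only connected union has the smallest value. For every other first argument, disconnected unions have value $4N$. So Assumption 1 holds.

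Suppose the path first becomes a cluster in round $T$. Then $z$ remains a singleton through round $T$. We show that after $r\le T$ rounds, every $p_i$ with $i\ge2r$ is a singleton.

This is true for $r=0$. Suppose it holds for some $r<T$ with $2r\le m$. The next threshold must be less than $d(z,p_{2r})$, since otherwise $z$ would be merged. Even after ties are removed, this value is below $4r+4$. For $i\ge2r+2$, the linkage of $p_i$ to any other cluster is at least $2i\ge4r+4$. So these points remain singletons.

It follows that $2T>m$, that is, $T\ge(N-1)/2$. $\square$

### A.6 Proof of Theorem 4

Let $N=2m$ and $X=\{-m+1,\dots,m\}$. A *chain* is a sequence of intervals
$$\{0,1\}=I_0\subset I_1\subset\dots\subset I_{N-2}=X,$$
each with one more point than the last. Given a chain, let $G_k$ join consecutive points of $I_k$ and leave the other points isolated.

**The linkages.** Call a pair *visible* if it consists of two disjoint sets, each a singleton or a member of the chain. Give visible pairs the following symmetric values, which do not depend on $k$.

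- The pair $(I_j,x)$ has value $1$ if $I_j\cup\{x\}=I_{j+1}$, and value $2$ if $I_j\cup\{x\}$ is a different interval.
- The pair $(x,x+1)$ has value $|x|+3$.
- Every other visible pair has value $2N$. Its union is not an interval.

The linkage $d_k$ gives each remaining pair the value $0$ if its union is connected in $G_k$, and $2N$ otherwise.

Pairs of value $0$ have connected unions, and pairs of value $2N$ do not. So to check Assumption 1 it suffices to consider the intermediate values for each first argument.

- For $I_j$: if the pair of value $2$ has a connected union, then $k>j$, and so does the pair of value $1$.
- For $x\notin I_k$: all these unions are disconnected.
- For $x\in I_k$: a visible pair $(x,I_j)$ has $j<k$, so its union is connected if it is an interval. Among the pairs of $x$ with a consecutive point, the one of smallest value is an edge of $G_k$. Thus only the largest intermediate value can have a disconnected union.

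**Only visible pairs are evaluated.** Fix a chain. As long as only visible pairs have been evaluated, the runs on all the $d_k$ coincide. Suppose the next round uses a set $S$ that is neither a singleton nor a member of the chain. Since the algorithm is tree-confined, $S$ belongs to the output for every $k$.

Let $I_{k+1}$ be the first member of the chain that contains $S$; note that $S\not\subseteq I_0$. Then $S$ contains the point of $I_{k+1}\setminus I_k$, and some but not all of $I_k$. So $S$ crosses $I_k$, which must belong to the output on $d_k$. This is a contradiction.

Hence the runs on all the $d_k$ coincide throughout. They evaluate only visible pairs, and their common output contains the whole chain.

**One interval per round.** We show by induction that, for $0\le r\le m-2$, the answers in the first $r$ rounds are determined by $I_0,\dots,I_r$, and the algorithm does not stop after round $r$.

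The first statement is trivial for $r=0$. If it holds for $r$, the algorithm's next action is the same for all chains that begin with $I_0,\dots,I_r$. Since $r\le m-2$, the interval $I_r$ can be extended on either side. The two extensions cross, so no output is correct for both, and the algorithm cannot stop.

Now compare the chain that continues fully to the left first with the chain that continues fully to the right first. After $I_r$ they share only $X$, which belongs to no disjoint pair. The queries of round $r+1$ must be visible for both chains, so they involve only singletons and $I_0,\dots,I_r$. Their answers are therefore determined by $I_0,\dots,I_{r+1}$.

This completes the induction, and the algorithm uses at least $m-1=N/2-1$ rounds. $\square$
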